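# A Short Proof of the Regret Bound for Online Influence Maximization under the Independent Cascade Model with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization (OIM) with node-level feedback, a learner repeatedly seeds a network with unknown edge probabilities. It sees when each node becomes active, but not which edge was responsible. For the independent cascade (IC) model, Zhang, Chen, Sun and Zhang obtained regret $\widetilde O(n^{7/2}\sqrt T/\gamma)$ with a pair oracle, assuming that every node resists all its in-neighbors with probability at least $\gamma$. We give a short, elementary proof that charges the regret only to nodes that stay inactive, whose log-likelihood is linear in the parameters. With ordinary maximum likelihood estimation, the argument needs neither an initialization phase nor the assumption, and it gives regret $\widetilde O(n^3\sqrt T)$. We also apply it to the original algorithm.

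## 1 Introduction

Influence maximization asks for a few seed nodes of a social network from which a cascade reaches as many nodes as possible (Kempe, Kleinberg, and Tardos 2003). In the online version, the edge probabilities must be learned from the cascades generated over $T$ rounds. *Edge-level* feedback shows the outcome of every activation attempt. *Node-level* feedback shows only activation times, so a success cannot be attributed when several neighbors try at once.

The main theorem of Zhang et al. (2022, Theorem 2) states that, with node-level feedback and a pair oracle, their algorithm IC-UCB has regret
$$\widetilde O\big(\zeta(G)D\sqrt{mT}/\gamma\big)=\widetilde O\big(n^{7/2}\sqrt T/\gamma\big).$$
Here the graph has $n$ nodes, $m$ edges and maximum in-degree $D$, and $\zeta(G)\le n^{3/2}$ is defined in Section 2. Their proof has three parts:

- a consistency and normality analysis of a pseudo-likelihood estimator, which needs an initialization phase;
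- a comparison of two cascades, time step by time step;
- a determinant inequality for batches of observations.

| Feedback | Worst-case regret | Needs $\gamma$ | Pair oracle | Reference |
|---|---|---|---|---|
| Edge-level | $\widetilde O(n^3\sqrt T)$ | No | No | Wang and Chen (2017) |
| Node-level | $\widetilde O(n^{7/2}\sqrt T/\gamma)$ | Yes | Yes | Zhang et al. (2022) |
| Node-level | $\widetilde O(n^3\sqrt T)$ | No | Yes | Theorem 2 |

*Table 1: Regret bounds for OIM under the IC model.*

**Our contribution.** With the same feedback and the same oracle, we prove the bound $\widetilde O(\zeta(G)\sqrt{DmT})$ for all edge probabilities and all $T$ (Theorem 2). This improves the bound above by a factor $\sqrt D/\gamma$. It also removes the assumption, which Zhang et al. posed as an open problem. The proof rests on two observations.

1. An optimistic cascade can outgrow the true one only through a node that the true cascade leaves inactive. Only the total weight entering that node matters, so time steps and batches drop out.
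2. At such a node, the error in the total weight is, up to sign, the log-likelihood ratio. Maximum likelihood controls these ratios directly. We therefore need no Hessian, no eigenvalue condition and no inversion of a link function, which is where $\gamma$ came from.

The only tail bound used is Markov's inequality. Since the theorem of Zhang et al. names a particular algorithm, we also derive its bound for IC-UCB itself (Theorem 3), avoiding a gap in the original confidence bound. Theorem 2 does not depend on that part.

**Related work.** Vaswani, Lakshmanan, and Schmidt (2016) proposed maximum likelihood for OIM with node-level feedback, without a regret bound. Li et al. (2020) proved $\widetilde O(\sqrt T)$ regret for the linear threshold model using a pair oracle. They introduced group observation modulated (GOM) smoothness, following the edge-level conditions of Wang and Chen (2017) and Wen et al. (2017). Zhang et al. carried GOM over to the IC model, and our Lemma 1 is a one-sided variant of their lemma.

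The estimation analysis of Zhang et al. follows Li, Lu, and Zhou (2017), as does that of Feng and Chen (2023) for causal bandits. Yang and Truong (2025) obtain $\widetilde O(\sqrt T)$ regret for IC with edge features. The confidence region in their preprint rests on local strong concavity and eigenvalue conditions, and it depends on the smallest edge probability. Agarwal, Deolankar, and Ghuge (2026) address the computational cost of the pair oracle, which we do not. We know that paper only from its abstract and make no comparison with its proofs.

Several of our tools are known:

- The logarithmic weights and the factorized likelihood are from Netrapalli and Sanghavi (2012).
- Exponential thresholds are a case of the cascade–threshold equivalence of Kempe, Kleinberg, and Tardos (2003). They appear explicitly in Kagan, Levina, and Zhu (2024, Proposition 3.1).
- Averaging a likelihood ratio with $1$ is a classical device in the analysis of maximum likelihood (Birgé and Massart 1993; van de Geer 2000).
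- The determinant estimate (4) is standard for linear bandits (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011).

We reprove what we need of each.

## 2 Preliminaries

### 2.1 Notations

We write $\|x\|_M=\sqrt{x^\top Mx}$, and $M\preceq M'$ if $M'-M$ is positive semidefinite. The symbol $\widetilde O$ hides factors polylogarithmic in $n$ and $T$.

### 2.2 Social Network

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges. Node $v$ has in-degree $d_v$, and $D=\max_v d_v$. An edge with probability $p(e)$ has *weight*
$$\theta(e)=-\ln(1-p(e))\in[0,\infty].$$
This is a bijection, and we use weights throughout. The vector $\theta_v$ lists the weights of the $d_v$ edges entering $v$. For $B\subseteq V$, let $\theta(B,v)$ be the total weight of the edges from $B$ to $v$.

### 2.3 Offline Influence Maximization

An IC cascade from a seed set $S$ starts with $A_{-1}=\emptyset$ and $A_0=S$. Each $v\notin A_\tau$ independently joins $A_{\tau+1}\supseteq A_\tau$ with probability $1-e^{-\theta(A_\tau\setminus A_{\tau-1},v)}$. The final active set is $A$, and the influence spread is $\sigma(S,\theta)=\mathbf E|A|$. The offline problem is to maximize it over $|S|\le K$.

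Multiplying the transition probabilities shows that a given cascade has probability $\prod_v\ell_v(\theta_v)$, where
$$
\ell_v(\theta_v)=\begin{cases}
1 & v\in S,\\
e^{-\theta(A_{\tau-1},v)}\big(1-e^{-\theta(A_\tau\setminus A_{\tau-1},v)}\big) & v\in A_{\tau+1}\setminus A_\tau,\ \tau\ge0,\\
e^{-\theta(A,v)} & v\notin A.
\end{cases}\tag{1}
$$

We generate cascades by drawing independent *thresholds* $\xi_v\sim\mathrm{Exp}(1)$ and setting
$$A_{\tau+1}=A_\tau\cup\{v:\xi_v\le\theta(A_\tau,v)\}.$$
A given cascade then occurs exactly when each $\xi_v$ lies in $(\theta(A_{\tau-1},v),\theta(A_\tau,v)]$ in the second case of (1), and in $(\theta(A,v),\infty)$ in the third. These intervals have probabilities $\ell_v(\theta_v)$, so the process is the IC model. Each condition involves only one threshold, so memorylessness gives:
$$\text{given the cascade, }\ \xi_v-\theta(A,v)\sim\mathrm{Exp}(1)\ \text{ for each } v\notin A.\tag{2}$$

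For $u\notin S$, let $n_{S,u}$ be the number of nodes $v\notin S$ such that $u$ lies on a path from $S$ to $v$. Put $n_{S,u}=0$ for $u\in S$. As in Zhang et al.,
$$\zeta(G)=\max_{|S|\le K}\Big(\sum_u n_{S,u}^2\Big)^{1/2}\le n^{3/2}.$$

### 2.4 Online Influence Maximization

The learner knows $G$, $K$ and $T$, but not the true weights $\theta^*$. In round $t$ it picks a set $S_t$ of at most $K$ seeds and observes the sets $A_0,A_1,\dots$ of a fresh cascade. Let $S^{\mathrm{opt}}$ be an optimal seed set for $\theta^*$.

An *$(\alpha,\beta)$-pair-oracle* receives $G$, $K$ and a region $\mathcal C$ of weight vectors. It returns $(\widetilde S,\tilde\theta)$ with $|\widetilde S|\le K$ and $\tilde\theta\in\mathcal C$. Whenever $\theta^*\in\mathcal C$, the output satisfies $\sigma(\widetilde S,\tilde\theta)\ge\alpha\,\sigma(S^{\mathrm{opt}},\theta^*)$ with probability at least $\beta$. The $\alpha\beta$-scaled regret is
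$$R(T)=T\alpha\beta\,\sigma(S^{\mathrm{opt}},\theta^*)-\mathbf E\sum_{t=1}^T\sigma(S_t,\theta^*).$$

## 3 OIM Algorithm under the IC Model

Given a cascade, define the *failure vector* $x_v\in\{0,1\}^{d_v}$ as follows. If $v\notin A$, it is the indicator of the edges from $A$ to $v$. If $v\in A$, it is zero. Thus, for finite weights,
$$\theta(A,v)=x_v^\top\theta_v\quad\text{and}\quad \ell_v(\theta_v)=e^{-x_v^\top\theta_v}\qquad\text{for } v\notin A.\tag{3}$$
Write $x_{k,v}$ and $\ell_{k,v}$ for the failure vector and the factor (1) in round $k$. Both are determined by the node-level feedback.

> **Algorithm 1.** Set $L=\lceil2\ln(3nT)\rceil$ and $\rho=5L\sqrt D$. For $t=0,\dots,T-1$:
>
> 1. For each node $v$ with $d_v\ge1$, compute
> $$\begin{aligned}
> \Theta_{t,v}&=\{\theta\in[0,L]^{d_v}: x_{k,v}^\top\theta\le L\text{ for all }k\le t\},\\
> \hat\theta_{t,v}&\in\operatorname*{argmax}_{\theta\in\Theta_{t,v}}\ \prod_{k\le t}\ell_{k,v}(\theta),\\
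> M_{t,v}&=I+\sum_{k\le t}x_{k,v}x_{k,v}^\top,\\
> \mathcal C_{t,v}&=\{\theta\in[0,\infty)^{d_v}:\|\theta-\hat\theta_{t,v}\|_{M_{t,v}}\le\rho\}.
> \end{aligned}$$
> 2. Obtain $(S_{t+1},\tilde\theta_{t+1})$ from the oracle on $\prod_v\mathcal C_{t,v}$, and play $S_{t+1}$.

Ties are broken by a fixed rule. Nodes with $d_v=0$ have no parameters and are ignored below. As in IC-UCB, the oracle receives one ellipsoid per node. The estimate uses all observations, whereas the matrix uses only failure vectors.

## 4 Regret Analysis

We need two facts. The first, proved in Appendix A, is that the ellipsoids contain the true weights.

**Theorem 1.** *If $\theta^*\in[0,L]^E$, then $\Pr[\theta^*_v\notin\mathcal C_{t,v}]\le Te^{-L}$ for every $v$ and $0\le t<T$.*

The second, proved in Appendix B, is that any overestimate of the spread shows up along the failure vectors.

**Lemma 1 (one-sided smoothness).** *For every seed set $S$ and all $\tilde\theta,\theta^*\in[0,\infty)^E$,*
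$$\sigma(S,\tilde\theta)-\sigma(S,\theta^*)\le\mathbf E\sum_u n_{S,u}\min\big\{1,\,|x_u^\top(\tilde\theta_u-\theta^*_u)|\big\},$$
*where the $x_u$ are the failure vectors of a cascade from $S$ under $\theta^*$.*

Together they give the main result.

**Theorem 2.** *For all edge probabilities in $[0,1]$ and all $T\ge1$, Algorithm 1 with an $(\alpha,\beta)$-pair-oracle satisfies*
$$R(T)\le10\,\zeta(G)\sqrt{DmTL^3}+1=\widetilde O(n^3\sqrt T).$$

*Proof.* Suppose first that $\theta^*\in[0,L]^E$, and put $b=2\rho\ge1$. Call round $t$ *good* if the region given to the oracle contains $\theta^*$ and each of its points $\theta$ satisfies $\|\theta_v-\theta_v^*\|_{M_{t-1,v}}\le b$ for all $v$. Let
$$w_{t,v}=\min\{1,\|x_{t,v}\|_{M_{t-1,v}^{-1}}\}.$$

Condition on the first $t-1$ rounds, which determine whether round $t$ is good. If it is not good, its regret is at most $n$. If it is good, the oracle gives $\alpha\beta\,\sigma(S^{\mathrm{opt}},\theta^*)\le\mathbf E\,\sigma(S_t,\tilde\theta_t)$. By Lemma 1, applied given the oracle's output, and by Cauchy–Schwarz, the round's regret is then at most
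$$\mathbf E\big[\sigma(S_t,\tilde\theta_t)-\sigma(S_t,\theta^*)\big]\le b\,\mathbf E\sum_v n_{S_t,v}\,w_{t,v}.$$

We have $\det M_{t,v}=(1+\|x_{t,v}\|^2_{M_{t-1,v}^{-1}})\det M_{t-1,v}$, and $\min\{1,y\}\le2\ln(1+y)$ for $y\ge0$. The diagonal entries of $M_{T,v}$ are at most $1+T$. Hence
$$\sum_{t=1}^T w_{t,v}^2\le2\ln\det M_{T,v}\le2d_v\ln(1+T).\tag{4}$$
Since $\sum_{t,v}n_{S_t,v}^2\le T\zeta(G)^2$ and $\sum_vd_v=m$, Cauchy–Schwarz over the pairs $(t,v)$ gives
$$R(T)\le b\,\zeta(G)\sqrt{2mT\ln(1+T)}+n\sum_{t=1}^T\Pr[\text{round $t$ is not good}].\tag{5}$$

By the triangle inequality, a round is good whenever its region contains $\theta^*$. Theorem 1 therefore bounds the last term of (5) by $n^2T^2e^{-L}\le1/9$. As $2\ln(1+T)\le L$, the first term is at most $10\,\zeta(G)\sqrt{DmTL^3}$.

For general $\theta^*$, cap every weight at $L$. This changes no comparison $\xi_v\le\theta^*(B,v)$ in which $\xi_v\le L$. With shared thresholds and oracle randomness, the runs on the true and capped weights therefore coincide, except with probability $nTe^{-L}$. So the expected total reward changes by at most $n^2T^2e^{-L}\le1/9$. The same holds for $T$ plays of any fixed seed set, and hence for the benchmark. The regret changes by at most $2/9$, which completes the proof. ∎

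We now return to IC-UCB. It has a confidence parameter $\delta$, originally set to $\delta_0=1/(3n\sqrt T)$, and it relies on the following assumption.

**Assumption 1 (Zhang et al.).** For a known $\gamma\in(0,1)$, we have $e^{-\theta^*(V,v)}\ge\gamma$ for all $v$.

**Theorem 3.** *Under Assumption 1, IC-UCB with an $(\alpha,\beta)$-pair-oracle satisfies*
$$R(T)=\widetilde O\big(\zeta(G)D\sqrt{mT}/\gamma+n^2D^3/\gamma^4\big)$$
*in both of the following cases:*

*(a) $\delta=\delta_0$, and $T$ exceeds a constant depending only on $D$;*

*(b) $\delta=\delta_0^D$, and $T$ is arbitrary.*

The second term is the cost of initialization. Zhang et al. also incur it, and omit it as lower order in $T$. Thus (a) is their asymptotic statement, and (b) is a version valid at every horizon. Appendix C recalls IC-UCB, corrects one misprint in it, and proves the theorem.

## 5 Conclusion

Charging the regret to nodes that stay inactive reduces the analysis to one coupling, one likelihood-ratio inequality and the usual determinant estimate. The resulting bound does not involve $\gamma$, and its worst-case order equals that of the edge-level bound in Table 1. We do not know whether the factor $\sqrt D$ in Theorem 2 is necessary, or whether an equally short argument works with a standard offline oracle.

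## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved Algorithms for Linear Stochastic Bandits. In *NIPS*.

Agarwal, A.; Deolankar, V.; and Ghuge, R. 2026. Efficient Online Influence Maximization under the Independent Cascade Model with Node-Level Feedback. In *ICML*.

Birgé, L.; and Massart, P. 1993. Rates of Convergence for Minimum Contrast Estimators. *Probability Theory and Related Fields*, 97.

Dani, V.; Hayes, T. P.; and Kakade, S. M. 2008. Stochastic Linear Optimization under Bandit Feedback. In *COLT*.

Feng, S.; and Chen, W. 2023. Combinatorial Causal Bandits. In *AAAI*. arXiv:2206.01995.

Kagan, A.; Levina, E.; and Zhu, J. 2024. Flexible Modeling of Information Diffusion on Networks with Statistical Guarantees. arXiv:2411.09100.

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the Spread of Influence through a Social Network. In *KDD*.

Li, L.; Lu, Y.; and Zhou, D. 2017. Provably Optimal Algorithms for Generalized Linear Contextual Bandits. In *ICML*.

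Li, S.; Kong, F.; Tang, K.; Li, Q.; and Chen, W. 2020. Online Influence Maximization under Linear Threshold Model. In *NeurIPS*.

Netrapalli, P.; and Sanghavi, S. 2012. Learning the Graph of Epidemic Cascades. In *SIGMETRICS*.

van de Geer, S. 2000. *Empirical Processes in M-Estimation*. Cambridge University Press.

Vaswani, S.; Lakshmanan, L. V. S.; and Schmidt, M. 2016. Influence Maximization with Bandits. arXiv:1503.00024.

Wang, Q.; and Chen, W. 2017. Improving Regret Bounds for Combinatorial Semi-Bandits with Probabilistically Triggered Arms and Its Applications. In *NIPS*.

Wen, Z.; Kveton, B.; Valko, M.; and Vaswani, S. 2017. Online Influence Maximization under Independent Cascade Model with Semi-Bandit Feedback. In *NIPS*.

Yang, S.; and Truong, V.-A. 2025. Online Learning of Independent Cascade Models with Node-Level Feedback. *Mathematics of Operations Research*. Preprint: arXiv:2109.02519.

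Zhang, Z.; Chen, W.; Sun, X.; and Zhang, J. 2022. Online Influence Maximization under the Independent Cascade Model with Node-Level Feedback. arXiv:2109.06077, corrected version of the AAAI 2022 paper.

# Appendix

## A Proof of Theorem 1

Fix $v$ and $t$, and drop the subscript $v$. For $\theta\in[0,L]^d$, define
$$r_k(\theta)=\frac{\ell_k(\theta)}{\ell_k(\theta^*)},\qquad F(\theta)=\prod_{k\le t}\frac{1+r_k(\theta)}2 .$$
The denominators are almost surely positive.

**Step 1: $F$ is uniformly small.** By (1), $r_k(\theta)$ is the likelihood ratio of the whole $k$-th cascade when only the weights entering $v$ are changed to $\theta$. Its mean given $S_k$ and the past is therefore at most $1$. Hence $\mathbf EF(\theta)\le1$ for each fixed $\theta$.

Round $\theta$ up to a point $\theta'$ of the grid $\{1/T,2/T,\dots,L\}^d$. Each coordinate grows by at most $1/T$, so (1) gives $\ell_k(\theta')\ge e^{-d/T}\ell_k(\theta)$. Thus $F(\theta)\le e^dF(\theta')$. Summing over the grid,
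$$\mathbf E\max_\theta F(\theta)\le(eLT)^d\le e^{dL},$$
because $L$ and $eT$ are both at most $e^{L/2}$. By Markov's inequality, $\max F\le e^{2dL}$ except with probability $e^{-L}$.

Also, $x_k^\top\theta^*$ is always less than the threshold of $v$ in round $k$. So $\theta^*\in\Theta_t$ except with probability $te^{-L}$. Both events hold with probability at least $1-Te^{-L}$, and we assume them from now on.

**Step 2: $F$ bounds the error.** Write $r_k=r_k(\hat\theta_t)$ and $z_k=x_k^\top(\hat\theta_t-\theta^*)$. Since $\hat\theta_t$ maximizes the likelihood over a set containing $\theta^*$, we have $\prod_kr_k\ge1$. If $v$ stayed inactive in round $k$, then $\ln r_k=-z_k$ by (3). Otherwise $z_k=0$. Therefore
$$e^{2dL}\ \ge\ F(\hat\theta_t)\ \ge\ \prod_k\frac{1+r_k}{2\sqrt{r_k}}\ =\ \prod_k\cosh\frac{\ln r_k}2\ \ge\ \prod_k\cosh\frac{z_k}2 .$$

Both $\hat\theta_t$ and $\theta^*$ lie in $\Theta_t$, so $|z_k|\le L$. For $0\le z\le L$, the inequalities $e^z\ge1+z$ and $L\ge2$ give $\tanh(z/2)\ge z/(2+z)\ge z/(2L)$. Integrating yields $\ln\cosh(z/2)\ge z^2/(8L)$. Taking logarithms in the display now gives $\sum_kz_k^2\le16dL^2$, and so
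$$\|\hat\theta_t-\theta^*\|_{M_t}^2=\|\hat\theta_t-\theta^*\|^2+\sum_kz_k^2\le17dL^2\le\rho^2.\qquad∎$$

## B Proof of Lemma 1

Run the cascades from $S$ under $\theta^*$ and $\tilde\theta$ with the same thresholds. Let $A$ and $\widetilde A$ be their final sets. Call $u$ a *leak* if $u\notin A$ and $\xi_u\le\tilde\theta(A,u)$. By (2) and (3), given the $\theta^*$-cascade, $u$ is a leak with probability at most $\min\{1,|x_u^\top(\tilde\theta_u-\theta_u^*)|\}$. It therefore suffices to show that
$$|\widetilde A\setminus A|\le\sum_{u\text{ a leak}}n_{S,u}.$$

Let $v\in\widetilde A\setminus A$. If $v$ is not a leak, the nodes of $A$ alone cannot activate it under $\tilde\theta$. It then has an in-neighbor in $\widetilde A\setminus A$ that became active strictly earlier in the $\tilde\theta$-cascade. Repeating this step, we reach a leak $u$ and obtain a simple path from $u$ to $v$ outside $A$.

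Since $\xi_u>0$, the leak $u$ has an in-neighbor in $A$, and that in-neighbor is reached from $S$ by a simple path inside $A$. Joining the two paths shows that $u$ lies on a simple path from $S$ to $v$. So $v$ is counted in $n_{S,u}$. ∎

## C Proof of Theorem 3

**The algorithm.** Let $\mu(y)=1-e^{-y}$ and
$$R_0=\big\lceil512D\gamma^{-4}(D^2+\ln(1/\delta))\big\rceil,\qquad\rho_0=3\gamma^{-1}\sqrt{\ln(1/\delta)}.$$
IC-UCB first plays each singleton $R_0$ times. Whenever newly active in-neighbors try to activate an inactive node $v$, it records for $v$ the indicator $X$ of their edges and the outcome $Y\in\{0,1\}$. During initialization it records only the first time step. Each edge occurs in at most one record per round, and $Y$ is Bernoulli with mean $\mu(X^\top\theta_v^*)$ given the past.

Fix $v$, drop its subscript, and let $W=\sum XX^\top$ over its records. At the end of initialization, $W=R_0I$. In each later round, the estimate $\check\theta$ maximizes over $\mathbb R^d$ a strictly concave function $Q$ with
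$$\nabla Q(\theta)=\sum\big(Y-\mu(X^\top\theta)\big)X.$$
The oracle receives the product of the regions $\{\theta\ge0:\|\theta-\check\theta\|_W\le\rho_0\}$. (The printed pseudocode also requires $\theta\le1$. We read this as a misprint, since it excludes every probability above $1-1/e$.)

**Step 1: Reduction to coverage.** Initialization costs at most $n^2R_0$. Form the matrix $M$ of Section 3 from the later rounds only. A nonzero failure vector $x$ is the sum of the at most $D$ vectors $X$ recorded in its round, so $xx^\top\preceq D\sum XX^\top$ over those records. Hence $M\preceq DW$.

A later round whose region contains the true weights is therefore good with $b=2\rho_0\sqrt D\ge1$. The derivation of (5) used only the definition of a good round, so (5) applies to the later rounds with this $b$.

**Step 2: A sufficient condition for coverage.** Fix a later round and let $Z=\nabla Q(\theta^*)$. Suppose $\|Z\|_{W^{-1}}^2<4\ln(1/\delta)$, that is, $\|Z\|_{W^{-1}}<\frac23\gamma\rho_0$.

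If $\|\Delta\|_W=\rho_0$, then every record satisfies $|X^\top\Delta|\le\rho_0\sqrt{D/R_0}<1/3$. By Assumption 1, $\mu'\ge\gamma e^{-1/3}\ge\frac23\gamma$ between $X^\top\theta^*$ and $X^\top(\theta^*+\Delta)$. Thus
$$\Delta^\top\nabla Q(\theta^*+\Delta)\le\Delta^\top Z-\tfrac23\gamma\rho_0^2<0.$$
So the maximum of $Q$ on $\{\|\theta-\theta^*\|_W\le\rho_0\}$ is attained in the interior. By concavity that point is $\check\theta$, and the region contains $\theta^*$.

**Step 3: The condition is likely.** We show that
$$\mathbf E\exp\|Z\|^2_{W^{-1}}\le\Phi:=\min\big\{(1+T)^{D/2},\ (6\log_2T+9)^{2^D}\big\}.$$
For each nonzero $x\in\{0,1\}^d$, let $N_x\le T$ count the records with $X=x$. Let $a_x\in[-1,1]$ be the average of $Y-\mu(x^\top\theta^*)$ over these records, with $a_x=0$ if there are none. Hoeffding's lemma states that a centered Bernoulli variable $\epsilon$ satisfies $\mathbf Ee^{2\lambda\epsilon}\le e^{\lambda^2/2}$. Applying it record by record gives, for any fixed reals $\lambda_x$,
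$$\mathbf E\exp\sum_xN_x\big(2\lambda_xa_x-\lambda_x^2/2\big)\le1.\tag{6}$$

For the first bound we use the Gaussian mixture of Abbasi-Yadkori, Pál, and Szepesvári (2011). Set $\lambda_x=x^\top g$ and average (6) over $g\sim N(0,I)$ to get
$$\mathbf E\Big[\det(I+W)^{-1/2}\exp\big(2\|Z\|^2_{(I+W)^{-1}}\big)\Big]\le1.$$
The bound follows because $I+W\preceq2W$ and $\det(I+W)\le(1+T)^D$.

For the second bound, note that
$$\|Z\|_{W^{-1}}^2=\max_g\sum_xN_x\big(2a_x\,x^\top g-(x^\top g)^2\big)\le\sum_xN_xa_x^2.$$
If $|a_x|\ge1/T$, choose $\lambda_x=\pm2^{-j}$, with $j$ an integer in $[0,\log_2T]$, so that $\lambda_x/a_x\in[1,2]$. Otherwise choose $\lambda_x=0$. In both cases the $x$-th term in (6) is at least $N_xa_x^2-1$. There are at most $(2\log_2T+3)^{2^D}$ possible vectors $(\lambda_x)$. Summing (6) over them and multiplying by $e^{2^D}$ proves the bound.

**Step 4: The regret.** By Steps 2 and 3 and Markov's inequality, each later round fails to be good with probability at most $n\delta^4\Phi$. Then (5) gives
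$$R(T)\le\frac{6\,\zeta(G)}\gamma\sqrt{2DmT\ln(1+T)\ln(1/\delta)}+n^2R_0+n^2T\delta^4\Phi.$$
In case (a), the last term is at most $1$ once $T\ge(6\log_2T+9)^{2^D}$. In case (b), it is at most $n^2T\big(\sqrt{1+T}/(81n^4T^2)\big)^D\le1$. In both cases $\ln(1/\delta)\le D\ln(3nT)$, and the theorem follows. ∎

**Remark.** Theorem 1 of Zhang et al. asserts that the radius $\rho_0$ has coverage $1-3\delta$ in every dimension. Its proof treats a fixed direction, but the result is then applied to a direction that depends on the data, and the assertion fails in general.

For an example, let $d\ge2$, give every edge weight $\ln2/(d-1)$, and take $\gamma=1/4$. Observe $N$ times each of the $d$ vectors with exactly one zero entry. As $N\to\infty$, the delta method shows that $\|\check\theta-\theta^*\|_W^2$ converges in distribution to $\chi^2_d$, whereas $\rho_0^2=144\ln(1/\delta)$ does not depend on $d$. This is why Theorem 3 takes either $T$ large or $\delta$ smaller. Theorem 2 needs neither.
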